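# Exact Excitation Conditions for Resilient DREM Diffusion on Robust Networks and Under Random Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much excitation is needed by the resilient combine-then-adapt algorithm of Yan, Li and Ishii, which joins dynamic regressor extension and mixing (DREM) to the trimming of neighbors' estimates. Measurements are noise-free, and each normal sensor has at most $f$ Byzantine in-neighbors. A lone DREM estimator converges exactly when its scalar regressor is not square summable. We show that the network can stall even though every normal sensor would succeed alone, because the excitation of different sensors must overlap in time. We measure the overlap by the largest level that the low-pass filtered adaptation gains reach simultaneously on a contagious set of sensors. On $(2f+1)$-robust digraphs, the algorithm converges for some (respectively, every) choice of weights if and only if this level is non-summable for some (respectively, every) filter pole. On an arbitrary digraph, let the sensors receive independent bursts whose strength is bounded below and whose probability $p(k)$ decreases to zero. Then resilient estimation has probability one if $\sum_k p(k)^\kappa=\infty$, and probability zero otherwise. The integer $\kappa$ is given explicitly by the graph and the faulty set, and it is unbounded already for $f=1$.

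## I. Introduction

Distributed parameter estimation asks a group of sensors to recover a common vector from local regression data and from messages. Exponential convergence is usually obtained under persistent excitation (PE). The DREM procedure [1], [2] is attractive because it also explains what happens without PE. It produces a scalar regressor $\delta(k)$, and a single estimator converges if and only if $\sum_k\delta(k)^2=\infty$. In a fault-free diffusion network, one well-connected sensor whose excitation is weaker than PE can serve all the others [3].

Misbehaving sensors call for a different combination step. The usual defense discards the most extreme values received [4], [5]. Yan, Li and Ishii [6] joined this defense to DREM in their resilient combine-then-adapt (RCTA) algorithm. They proved exponential convergence when a set of sensors is persistently excited and the graph is strongly $(3f+1)$-robust with respect to that set. This leaves a natural question: what becomes of the condition $\sum_k\delta(k)^2=\infty$ once the estimates are trimmed?

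To our knowledge, existing results do not answer it. In resilient observers and leader-follower schemes [7]–[10], including those with intermittent measurements [8], an informed agent does not let its neighbors overwrite its information. The recent non-PE analysis in [11] allows tampered measurements, but not faulty updates. For a central server, it is known that robust aggregation without history can fail [12] and that trimming is poorly suited to sporadic data [13]. These works give no excitation criterion for trimmed diffusion.

The difficulty is that a freshly excited sensor looks like a faulty one. Its neighbors discard its improved estimate, and its own combination step draws it back to their common error. Progress lasts only if enough other sensors are excited before this happens. We make this precise as follows.

1. We define a *coincident excitation* $h_\lambda(k)$. On every digraph, the error decays at least exponentially in its partial sums, provided that the self-weights are at least $\lambda$ (Theorem 1). This contains the theorem of [6].
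2. On $(2f+1)$-robust digraphs, divergence of these sums gives necessary and sufficient conditions for arbitrary regressors (Theorem 2). On complete graphs with at least $2f+2$ sensors, we obtain the exact condition for each constant self-weight (Theorem 3).
3. On every digraph, we prove a zero-one law for independent bursts whose strength is bounded below and whose probabilities decrease to zero (Theorem 4).

The negative results concern the RCTA recursion. They are not limits on identifiability, since without noise a sensor could solve for the parameter from one nonzero value of $\delta$.

Sections II and III give the graph notions and the model. Section IV contains the results and proofs. Section V solves an example in closed form, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite digraph without loops, and let $\mathcal N_i$ be the set of in-neighbors of $i$. The sensors are divided into a faulty set $\mathcal F$, possibly empty, and a normal set $\mathcal R$ of size $n\ge1$. Fix an integer $f\geq 0$.

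**Definition 1 ([4]).** A set $S\subseteq\mathcal V$ is *$r$-reachable* if some member has at least $r$ in-neighbors outside $S$. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable. It is *strongly $r$-robust with respect to $S$* if every nonempty subset of $\mathcal V\setminus S$ is $r$-reachable [7].

A normal sensor with at most $2f$ in-neighbors discards every message in the algorithm below, so we delete its incoming edges. Thus, for $i\in\mathcal R$, either $\mathcal N_i=\varnothing$ or $|\mathcal N_i|\ge2f+1$. No edge of a $(2f+1)$-robust graph is deleted, as the pair $\{i\},\mathcal V\setminus\{i\}$ shows.

**Definition 2.** A *fort* is a nonempty set $B\subseteq\mathcal R$ in which every member has at most $f$ in-neighbors in $\mathcal R\setminus B$. A set $A\subseteq\mathcal R$ is *contagious* if it meets every fort.

Starting from $A$, repeatedly add all normal sensors with at least $f+1$ in-neighbors in the current set. This stops within $n$ rounds at a set $\operatorname{cl}(A)$. Its complement in $\mathcal R$ is empty or a fort, and contains every fort disjoint from $A$. Hence $A$ is contagious exactly when $\operatorname{cl}(A)=\mathcal R$. This process is bootstrap percolation, whose connection with robustness is known [7], [10]. The word "fort" is borrowed from zero forcing.

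The next definition describes the opposite process, in which a wrong value regains lost ground with the help of the faulty sensors.

**Definition 3.** Let $U$ be a fort. A set $W\subseteq U$ *restores* $U$ if every nonempty $D\subseteq U\setminus W$ has a member with at least $f+1$ in-neighbors in $\mathcal F\cup(U\setminus D)$. A set $A\subseteq\mathcal R$ *breaks* $U$ if no fort $B\subseteq U\setminus A$ restores $U$. Put
$$
\kappa=\max_{U\text{ fort}}\ \min\{|A|:A\text{ breaks }U\}.
$$

This is well defined, because $\mathcal R$ is a fort and each fort breaks itself. Whether $A$ breaks $U$ depends only on $A\cap U$.

## III. Problem Formulation

Sensor $i$ observes $\phi_i(k)\in\mathbb R^d$ and $y_i(k)=\theta'\phi_i(k)$. Let $\Phi_i(k)$ have the last $d$ regressors as its rows, and let $\delta_i(k)=\det\Phi_i(k)$. Multiplying the vector of the last $d$ outputs by the adjugate of $\Phi_i(k)$ gives $\overline y_i(k)=\delta_i(k)\theta$.

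### A. Attack model

**Assumption 1.** Every normal sensor has at most $f$ in-neighbors in $\mathcal F$.

This assumption is in force throughout. Faulty sensors may send arbitrary values, and different values to different neighbors.

### B. The RCTA algorithm

In the algorithm of [6], a normal sensor treats each coordinate separately. It discards the $f$ largest and the $f$ smallest received values. It then forms a convex combination $\bar\theta_i(k)$ of its own value, with weight $a_{ii}(k)$, and the retained values. Finally it sets
$$
\hat\theta_i(k+1)=\bar\theta_i(k)+\frac{\delta_i(k)}{\mu_i+\delta_i(k)^2}\big(\overline y_i(k)-\delta_i(k)\bar\theta_i(k)\big),\qquad \mu_i>0.
$$
The weights are *admissible* if all of them are at least some constant $\alpha\in(0,1/2]$. They may depend on time and on the estimates.

**Definition 4.** For given regressors and weights, *resilient estimation is achieved* if $\hat\theta_i(k)\to\theta$ for all $i\in\mathcal R$, for all initial estimates and all behaviors of $\mathcal F$.

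Our conditions are stated for a given $\mathcal F$. To cover a class of faulty sets, impose them for each member of the class.

## IV. Main Results

We first derive two propagation estimates. We then treat arbitrary regressors, and finally random ones.

### A. Error dynamics

Fix a coordinate. Let $x_i(k)$ and $\bar x_i(k)$ be that coordinate of $\hat\theta_i(k)-\theta$ and $\bar\theta_i(k)-\theta$, and regard messages as errors in the same way. Then
$$
x_i(k+1)=(1-g_i(k))\,\bar x_i(k),\qquad g_i(k)=\frac{\delta_i(k)^2}{\mu_i+\delta_i(k)^2}\in[0,1). \tag{1}
$$
Let $\mathrm{lo}_i(k)$ and $\mathrm{hi}_i(k)$ be the smallest and largest values entering $\bar x_i(k)$, including $x_i(k)$. Admissibility gives
$$
\alpha\,\mathrm{hi}_i+(1-\alpha)\,\mathrm{lo}_i\le\bar x_i\le\alpha\,\mathrm{lo}_i+(1-\alpha)\,\mathrm{hi}_i. \tag{2}
$$
Trimming has the following effect.

> **(T)** We have $\mathrm{lo}_i\le c$ if and only if $x_i\le c$ or at least $f+1$ received values are at most $c$. The mirror statement holds for $\mathrm{hi}_i\ge c$. Both also hold with strict inequalities.

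By Assumption 1, $\mathrm{lo}_i$ and $\mathrm{hi}_i$ lie between the smallest and largest normal errors. Hence $E(k)=\max_{i\in\mathcal R}|x_i(k)|$ is nonincreasing.

The first lemma is a version of the usual propagation estimate for trimmed averages [4], [5].

**Lemma 1.** Let $M\ge E(k)$ and $0\le\eta\le M$. If $x_i(k)\le M-\eta$ on $A$, then $x_i(k+n)\le M-\alpha^n\eta$ on $\operatorname{cl}(A)$. The same holds for $-x$.

*Proof.* Let $A_s$ be the set reached after $s$ rounds, and suppose that $x_i(k+s)\le M-\alpha^s\eta$ on $A_s$. For $i\in A_{s+1}$, (T) gives $\mathrm{lo}_i(k+s)\le M-\alpha^s\eta$. By (2), $\bar x_i(k+s)\le M-\alpha^{s+1}\eta$. This bound is nonnegative, so (1) preserves it. ∎

For lower bounds we use a *stalling run*: all normal errors start in $(0,1]$, and every faulty sensor always sends the error $1$. For instance, all sensors start from the same wrong value and the faulty ones never update. In such a run, $0<x_i(k)\le1$ for all $k$. Write
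$$
m_B(k)=\min_{i\in B}x_i(k),\qquad g_B(k)=\max_{i\in B}g_i(k).
$$

**Lemma 2.** Consider a stalling run and a fort $U$.

(a) We have $m_U(k+1)\ge(1-g_U(k))\,m_U(k)$.

(b) Suppose that $\bar x_i\ge\sigma\,\mathrm{hi}_i+(1-\sigma)\,\mathrm{lo}_i$ always holds, where $\sigma\in(0,1)$; by (2), one may take $\sigma=\alpha$. If $W$ restores $U$ and $x_i(k)\ge c$ on $W$, with $0<c\le1$, then
$$
m_U(k+n)\ge\big[\sigma^nc+(1-\sigma^n)m_U(k)\big]\prod_{t=k}^{k+n-1}(1-g_U(t)).
$$

*Proof.* Only sensors in $\mathcal R\setminus U$ can send values below $m_U(k)$. Thus (T) gives $\mathrm{lo}_i(k)\ge m_U(k)$ for $i\in U$, which proves (a).

For (b), put $W_0=W$. Obtain $W_{s+1}$ from $W_s$ by adding the members of $U$ with at least $f+1$ in-neighbors in $\mathcal F\cup W_s$. Definition 3 with $D=U\setminus W_s$ shows that $W_n=U$. Put
$$
c_s=\sigma^sc+(1-\sigma^s)m_U(k)\le1,\qquad P_s=\prod_{t=k}^{k+s-1}(1-g_U(t)).
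$$
We claim that $x_i(k+s)\ge P_sc_s$ on $W_s$. This holds for $s=0$. If it holds for $s$ and $i\in W_{s+1}$, then (T) gives $\mathrm{hi}_i(k+s)\ge P_sc_s$. The first part gives $\mathrm{lo}_i(k+s)\ge P_sm_U(k)$. Hence $\bar x_i(k+s)\ge P_sc_{s+1}$, and (1) completes the induction. ∎

### B. Coincident excitation

For $\lambda\in(0,1)$, filter the gains by
$$
u_i(k)=\lambda u_i(k-1)+(1-\lambda)g_i(k),\qquad u_i(-1)=0.
$$

**Definition 5.** The *coincident excitation* with pole $\lambda$ is
$$
h_\lambda(k)=\min_{B\text{ fort}}\ \max_{i\in B}u_i(k)=\max_{A\text{ contagious}}\ \min_{i\in A}u_i(k).
$$

The two expressions agree because each equals the largest $c$ for which $\{i\in\mathcal R:u_i(k)\ge c\}$ meets every fort. The best contagious set may change with time.

**Theorem 1.** On any digraph, let the weights be admissible with $a_{ii}(k)\ge\lambda$ for all $i,k$; the choice $\lambda=\alpha$ is always allowed. Then, under every attack,
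$$
E(k+n+1)\le E(0)\exp\Big(-\frac{(1-\lambda)\alpha^n}{2(n+1)}\sum_{t=0}^kh_\lambda(t)\Big).
$$
In particular, resilient estimation is achieved if $\sum_kh_\lambda(k)=\infty$.

*Proof.* Put $\bar E(-1)=E(0)$ and $\bar E(k)=\lambda\bar E(k-1)+(1-\lambda)E(k)$. This sequence is nonincreasing, and $\bar E(k)\ge E(k)$.

Since $|\bar x_i(k)|\le\lambda|x_i(k)|+(1-\lambda)E(k)$, (1) gives
$$
|x_i(k+1)|\le\lambda|x_i(k)|+(1-\lambda)E(k)-(1-\lambda)g_i(k)E(k).
$$
By induction and the monotonicity of $E$,
$$
|x_i(k+1)|\le\bar E(k)-u_i(k)E(k).
$$
Apply Lemma 1 at time $k+1$ to the contagious set $\{i:u_i(k)\ge h_\lambda(k)\}$. This yields
$$
E(k+n+1)\le\bar E(k)-\alpha^nh_\lambda(k)E(k).
$$
If $E(k)\ge\bar E(k)/2$, it follows that $E(k+n+1)\le(1-\alpha^nh_\lambda(k)/2)\bar E(k)$. Otherwise the same inequality follows from $E(k+n+1)\le E(k)<\bar E(k)/2$. Using $\bar E(k+n)\le\bar E(k)$, we obtain
$$
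\bar E(k+n+1)\le\big(1-\tfrac12(1-\lambda)\alpha^nh_\lambda(k)\big)\bar E(k).
$$
Some residue class modulo $n+1$ carries at least a fraction $1/(n+1)$ of $\sum_{t\le k}h_\lambda(t)$. Iterating along that class proves the bound. ∎

**Remark 1.** Suppose that the sensors in $\mathcal S$ are persistently excited and that $\mathcal G$ is strongly $(2f+1)$-robust with respect to $\mathcal S$. No fort is $(2f+1)$-reachable, so $\mathcal S\cap\mathcal R$ is contagious. Then $h_\lambda$ is eventually bounded away from zero, and convergence is exponential. This recovers the theorem of [6], with $3f+1$ replaced by the threshold $2f+1$ familiar from leader-follower consensus [9].

### C. Necessity on robust networks

The fort that attains the minimum in Definition 5 changes with time. For a converse, we must show that the wrong value passes from one fort to the next, even while the sensors outside the new fort are strongly excited. Robustness allows this transfer to take place entirely inside the new fort.

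**Lemma 3.** If $\mathcal G$ is $(2f+1)$-robust and $B,B'$ are forts, then $B\cap B'$ restores $B$.

*Proof.* Let $\varnothing\ne D\subseteq B\setminus B'$. The fort $B'$ is not $(2f+1)$-reachable, so $D$ is. Thus some $i\in D$ has at least $2f+1$ in-neighbors outside $D$. At most $f$ of them lie in $\mathcal R\setminus B$, and the others lie in $\mathcal F\cup(B\setminus D)$. ∎

**Lemma 4.** Let $\mathcal G$ be $(2f+1)$-robust, and let $\sigma$ be as in Lemma 2(b). If $\sum_kh_\lambda(k)<\infty$ for some $\lambda\in(0,1)$ with $\lambda^n>1-\sigma^n$, then $\lim_kE(k)>0$ in every stalling run.

*Proof.* Put $r=1-\sigma^n$ and $C=n/[(1-\lambda)(\lambda^n-r)]$. Choose $k_0$ with $C\sum_{k\ge k_0}h_\lambda(k)\le1/2$. Let $k_j=k_0+jn$ and $z=m_{\mathcal R}(k_0)>0$. For each fort $B$, define
$$
Y_j=\max_{B'\text{ fort}}m_{B'}(k_j),\qquad Z_j=\min\{z,Y_0,\dots,Y_j\},
$$
$$
e_B(j)=\max\{0,Z_j-m_B(k_j)\},\qquad G_B(j)=\sum_{t=k_j}^{k_{j+1}-1}g_B(t).
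$$
Then $Z_0=z$ and $e_B(0)=0$.

Let $B'$ attain $Y_j$. By Lemma 3, we may apply Lemma 2(b) with $U=B$, $W=B\cap B'$ and $c=Y_j$. The bracket there is at least $Z_j-re_B(j)$, which lies in $[0,z]$. The product is nonnegative and at least $1-G_B(j)$. Hence
$$
m_B(k_{j+1})\ge Z_j-re_B(j)-zG_B(j).
$$
It follows that both $e_B(j+1)$ and $Z_j-Z_{j+1}$ are at most $re_B(j)+zG_B(j)$. Iterating gives, for every fort $B$,
$$
Z_j-Z_{j+1}\le z\sum_{q=0}^jr^qG_B(j-q). \tag{3}
$$
For $t\le k$ we have $(1-\lambda)\lambda^{k-t}g_i(t)\le u_i(k)$. Therefore
$$
G_B(j-q)\le\frac{n\lambda^{-n(q+1)}}{1-\lambda}\max_{i\in B}u_i(k_{j+1}-1).
$$
Substitute this in (3), sum the geometric series, and minimize over $B$. The result is $Z_j-Z_{j+1}\le zC\,h_\lambda(k_{j+1}-1)$. Thus $E(k_j)\ge Z_j\ge z/2$ for all $j$. ∎

We can now state the replacement for the DREM condition.

**Theorem 2.** Let $\mathcal G$ be $(2f+1)$-robust, and let the regressors be arbitrary.

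1. Resilient estimation is achieved with *some* admissible weights if and only if $\sum_kh_\lambda(k)=\infty$ for *some* $\lambda\in(0,1)$.
2. It is achieved with *all* admissible weights if and only if $\sum_kh_\lambda(k)=\infty$ for *all* $\lambda\in(0,1)$.

*Proof.* For statement 1, suppose that the sum diverges for some $\lambda$. Let each sensor that retains values use the self-weight $\lambda$ and divide the rest equally. Theorem 1 applies. Conversely, suppose that the sum converges for every $\lambda$. Given any admissible weights, apply Lemma 4 with $\sigma=\alpha$ and $\lambda$ close to $1$.

For statement 2, sufficiency is Theorem 1 with $\lambda=\alpha$. Conversely, suppose that the sum converges for some $\lambda$. Choose $\sigma\in(0,1)$ with $1-\sigma^n<\lambda^n$. Let each sensor that retains values give weight $\sigma$ to a largest value in its combination and divide the rest equally. These weights are admissible, and Lemma 4 shows that they fail. ∎

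On a complete graph, the relevant pole is exactly the self-weight.

**Theorem 3.** Let $\mathcal G$ be complete with $|\mathcal V|\ge2f+2$, and let the weights be admissible with $a_{ii}(k)\equiv a$. Then $h_a(k)$ is the $(f+1)$-th largest of the values $u_i(k)$, $i\in\mathcal R$, filtered with pole $a$. Resilient estimation is achieved if and only if $\sum_kh_a(k)=\infty$.

*Proof.* Here $n\ge f+2$, and the forts are the sets $B$ with $|\mathcal R\setminus B|\le f$. This gives the formula for $h_a$. Sufficiency is Theorem 1.

Suppose that the sum converges, and consider a stalling run. Choose $k_0\ge1$ such that $S(k)=\sum_{t=k_0}^{k-1}h_a(t-1)\le1/2$ for all $k\geq k_0$. Put $z=m_{\mathcal R}(k_0)$. We claim that
$$
\frac{x_i(k)}z\ge1-S(k)-\frac{u_i(k-1)}{1-a},\qquad k\ge k_0. \tag{4}
$$
This holds at $k_0$. Suppose that it holds at $k$. At most $f$ normal sensors have $u_i(k-1)>h_a(k-1)$, and faulty sensors send $1\ge z$. So every retained value is at least $z[1-S(k)-h_a(k-1)/(1-a)]$. Consequently,
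$$
\frac{\bar x_i(k)}z\ge1-S(k+1)-\frac{a\,u_i(k-1)}{1-a}.
$$
The right side is at most $1$, so multiplication by $1-g_i(k)$ lowers it by at most $g_i(k)$. This proves (4) at $k+1$.

At each time, some normal sensor has $u_i(k-1)\le h_a(k-1)$. Since $h_a(k)\to0$, (4) gives $\lim_kE(k)\ge z/2$. ∎

### D. Random bursts on arbitrary digraphs

Without robustness, part of the network may keep an improvement indefinitely. Progress can then be made in stages, and it is no longer necessary to excite a whole contagious set at once. Breaking sets take over that role.

Say that sensor $i$ is *excited* at time $k$ if $\delta_i(k)\ne0$.

**Assumption 2.** The events "$i$ is excited at time $k$", for $i\in\mathcal R$ and $k\ge0$, are independent. Their probabilities $p_i(k)$ are nonincreasing in $k$ and tend to zero. There is a constant $\gamma\in(0,1)$ such that $g_i(k)\ge\gamma$ whenever $i$ is excited.

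Sensors with $p_i\equiv0$ are allowed. For $d=2$, an example is a regressor that switches between the two standard unit vectors with probability $p_i(k)$ and otherwise stays fixed.

The next two lemmas are deterministic.

**Lemma 5.** Let $\gamma\in(0,1)$. Suppose that every fort is broken by some set $A$ for which $\min_{i\in A}g_i(k)\ge\gamma$ at infinitely many $k$. Then resilient estimation is achieved with all admissible weights.

*Proof.* Suppose that $E(k)\downarrow E_\infty>0$. After changing the sign of $x$ if necessary, the set
$$
U=\{i\in\mathcal R:\limsup_kx_i(k)=E_\infty\}
$$
is nonempty. Choose $\eta\in(0,\gamma E_\infty]$ such that $x_i(k)\le E_\infty-\eta$ on $\mathcal R\setminus U$ for all large $k$.

If some $i\in U$ had $f+1$ in-neighbors in $\mathcal R\setminus U$, then (T), (2) and (1) would give $x_i(k+1)\le E(k)-\alpha\eta$ for all large $k$. This is impossible, so $U$ is a fort.

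Let $A$ break $U$ as in the hypothesis, and put $B=\mathcal R\setminus\operatorname{cl}(A\cup(\mathcal R\setminus U))$. Then $B$ is empty or a fort contained in $U\setminus A$. In neither case does $B$ restore $U$; for the empty set, take $D=U$ and use Assumption 1. Hence there is a nonempty $D\subseteq U\setminus B$ whose members each have at most $f$ in-neighbors in $\mathcal F\cup(U\setminus D)$.

Take a large $k$ with $\min_{i\in A}g_i(k)\ge\gamma$. Then $x_i(k+1)\le E(k)-\eta$ on $A\cup(\mathcal R\setminus U)$. By Lemma 1,
$$
x_i(k+n+1)\le c:=E(k)-\alpha^n\eta\qquad\text{on }D.
$$
For $k$ large enough, $0\le E_\infty-\eta\le c<E_\infty$. As long as the errors on $D$ are at most $c$, only sensors in $\mathcal F\cup(U\setminus D)$ can send larger values. By (T), the errors on $D$ therefore remain at most $c$ forever. This contradicts $D\subseteq U$. ∎

For the converse, fix a fort $U$. Call a time *quiet* if no member of $U$ is excited. Let $t_1<t_2<\cdots$ be the other times, and let $A_j\subseteq U$ be the set excited at $t_j$. Let $j'\ge j$ be the first index for which $A_j\cup\dots\cup A_{j'}$ breaks $U$.

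Define $L_j$ as the length of the longest run of quiet times between $t_j$ and $t_{j'}$. Put $L_j=0$ if $j'=j$, and $L_j=\infty$ if $j'$ does not exist.

**Lemma 6.** If $\sum_j\rho^{L_j}<\infty$ for $\rho=(1-\alpha^n)^{1/n}$, then $\lim_kE(k)>0$ in every stalling run.

*Proof.* If the members of some fort are excited only finitely often, Lemma 2(a) gives the claim. Otherwise there are infinitely many $t_j$, and $j'$ exists for every $j$. Put $r=1-\alpha^n$, and choose $J$ such that $L_j\ge n$ for all $j\ge J$.

Given $j\ge J$, choose $s$ with $j\le s<j'$ such that exactly $L_j$ quiet times separate $t_s$ from $t_{s+1}$. The set $A_j\cup\dots\cup A_s$ does not break $U$, so some fort $B\subseteq U$ avoids it and restores $U$. By Lemma 2(a),
$$
m_B(t)\ge c:=m_U(t_j)\qquad\text{for }t_j\le t\le t_{s+1}.
$$
Over each block of $n$ quiet times in this interval, Lemma 2(b) gives $c-m_U(t+n)\le r\,(c-m_U(t))$. Also, $m_U$ is positive and does not decrease at quiet times. Hence
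$$
m_U(t_{s+1})\ge\big(1-r^{\lfloor L_j/n\rfloor}\big)\,m_U(t_j).
$$
Start at $j=J$ and repeat with $s+1$ in place of $j$. All factors are positive. Their product is positive because $r^{\lfloor L_j/n\rfloor}\le\rho^{L_j}/r$ is summable. Since $E$ is nonincreasing, its limit is positive. ∎

**Theorem 4.** Let $\mathcal G$ be any digraph, and let Assumption 2 hold. Consider the condition
$$
\text{every fort is broken by some }A\text{ with }\ \sum_k\prod_{i\in A}p_i(k)=\infty. \tag{5}
$$
If (5) holds, then almost surely resilient estimation is achieved with all admissible weights. If (5) fails, then almost surely it is achieved with none. When $p_i(k)=p(k)$ for all $i\in\mathcal R$, condition (5) reads
$$
\sum_kp(k)^\kappa=\infty.
$$

*Proof.* Under (5), the second Borel–Cantelli lemma gives the hypothesis of Lemma 5 almost surely.

Suppose that (5) fails at the fort $U$. By Lemma 6, it suffices to prove that $\sum_j\rho^{L_j}<\infty$ almost surely for each rational $\rho\in(0,1)$. Choose $k_0$ such that $\bar p=\max_ip_i(k_0)$ satisfies
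$$
(1-\bar p)^{n(n+1)}>\rho. \tag{6}
$$
For an integer $\ell\ge0$, let $N_\ell$ count the indices $j$ with $t_j\ge k_0$ and $L_j\le\ell$. Such an index, with $t_j=k$, yields a set $A\subseteq U$ that breaks $U$ and times $(k_i)_{i\in A}$ with these properties:

- $\min_ik_i=k$, and each $i\in A$ is excited at time $k_i$;
- the interval $[k,\max_ik_i]$ contains no $\ell+1$ consecutive quiet times.

Fix $A$, $k$ and $b=\lfloor(\max_ik_i-k)/(\ell+1)\rfloor$. There are at most $((b+1)(\ell+1))^n$ choices of the times. For each choice, the prescribed excitations have probability at most $\prod_{i\in A}p_i(k)$, by monotonicity.

The interval contains $b$ disjoint blocks of $\ell+1$ consecutive times, and at least $b-n$ of them contain no $k_i$. Each of these is entirely quiet with probability at least $\pi_\ell=(1-\bar p)^{n(\ell+1)}$. These events are independent of one another and of the prescribed excitations. Moreover,
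$$
\sum_{b\ge0}(b+1)^n(1-\pi_\ell)^{\max\{b-n,0\}}\le C_n\pi_\ell^{-(n+1)},
$$
where $C_n$ depends only on $n$. This follows from $\sum_{q\geq0}(q+1)^n(1-\pi)^q\le n!\,\pi^{-(n+1)}$. Therefore
$$
\mathbb E N_\ell\le C_n(\ell+1)^n\pi_\ell^{-(n+1)}\sum_{\substack{A\subseteq U\\A\text{ breaks }U}}\ \sum_k\prod_{i\in A}p_i(k).
$$
The double sum is finite by the choice of $U$. By (6),
$$
\mathbb E\sum_{j:\,t_j\ge k_0}\rho^{L_j}\le\sum_{\ell\ge0}\rho^\ell\,\mathbb EN_\ell<\infty,
$$
as required. The last assertion follows from the definition of $\kappa$. ∎

Thus, for $p(k)=(k+1)^{-\beta}$ with $\beta>0$, a lone sensor succeeds exactly when $\beta\le1$, while the network succeeds exactly when $\beta\le1/\kappa$. The next result shows how large this gap can be.

**Proposition 1.**

1. If every normal sensor has at least $2f+1$ in-neighbors, then $\kappa\ge f+1$.
2. The exponent $\kappa$ is at most the smallest size of a contagious set, with equality if $\mathcal G$ is $(2f+1)$-robust.
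3. Let $f,q\ge1$. If $\mathcal G$ is undirected, has minimum degree at least $2f+1$, and has no cycle of length at most $2q$, then $\kappa>q$.

*Proof.* For statement 1, note that $n\ge f+2$. If $|A|\le f$, then $\mathcal R\setminus A$ is a fort. It restores $\mathcal R$, since every member of a set $D\subseteq A$ has at least $f+1$ in-neighbors outside $D$. So $A$ does not break $\mathcal R$.

For statement 2, a contagious set avoids no fort and hence breaks every fort. On a robust graph, every fort restores $\mathcal R$ by Lemma 3. Therefore only contagious sets break $\mathcal R$.

For statement 3, let $|A|\le q$ and build $\operatorname{cl}(A)$ one sensor at a time. Each addition brings at least two edges. If the set reached $2q$ sensors, it would span at least $2q$ edges and contain a cycle of length at most $2q$. Hence $|\operatorname{cl}(A)|<2q$, and $\operatorname{cl}(A)$ induces a forest.

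Every nonempty $D\subseteq\operatorname{cl}(A)$ then has a member with at most one neighbor in $D$, and thus with at least $2f\ge f+1$ neighbors outside $D$. One of these is normal, so $\operatorname{cl}(A)\ne\mathcal R$. It follows that $\mathcal R\setminus\operatorname{cl}(A)$ is a fort that restores $\mathcal R$. So $A$ does not break $\mathcal R$. ∎

**Remark 2.** Cubic graphs of arbitrarily large girth exist [14], so $\kappa$ is unbounded for $f=1$. This holds even with $\mathcal F=\varnothing$, in which case the failure is caused by the defense alone.

## V. Numerical Example

Take the complete graph on four sensors, with $f=1$, $d=2$, $\mu_i=1$ and all weights equal to $1/2$. In one coordinate, all errors start at $1$. Sensor 4 is faulty and never updates.

Sensors 1, 2 and 3 take turns switching their regressors between the two unit vectors. The switches occur at times $t_1<t_2<\cdots$, with $\tau_j=t_{j+1}-t_j\ge2$. The gain is $1/2$ at a switch and $0$ otherwise. Working alone, each sensor would halve its error at each of its turns.

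In the network, a normal sensor retains the larger of the other two normal errors. After the combination step at time $t_j$, the errors have the form $(M_j,M_j,M_j-z_j)$. The last entry belongs to the previously excited sensor, and $M_1=1$, $z_1=0$.

Adaptation replaces one entry $M_j$ by $M_j/2$. Provided that $z_j\le M_j/2$, the next combination produces $3M_j/4$ and two copies of $M_j-z_j/2$. Each later combination halves the remaining difference. Hence
$$
M_{j+1}=M_j-\frac{z_j}2,\qquad z_{j+1}=2^{-\tau_j}\Big(\frac{M_j}2-z_j\Big).
$$
Induction gives $0\le z_j\le M_j/8$, and therefore
$$
1-\frac{2^{-\tau_j}}4\le\frac{M_{j+2}}{M_{j+1}}\le1-\frac{2^{-\tau_j}}5.
$$
The errors tend to zero exactly when $\sum_j2^{-\tau_j}=\infty$, in agreement with Theorem 3.

For the logarithmic spacing $\tau_j=\lceil2\log_2(j+1)\rceil$, the largest error never falls below $1-(\pi^2/6-1)/4>0.83$. For the constant spacing $\tau_j=20$, all three sensors are persistently excited. Even so, halving the largest error takes more than $2^{21}$ switches, compared with three without communication.

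## VI. Conclusion

For the noise-free RCTA algorithm, convergence depends on how the excitation of different sensors overlaps in time. On $(2f+1)$-robust digraphs, non-summability of the coincident excitation replaces the classical DREM condition. On arbitrary digraphs under Assumption 2, the threshold is determined by the sets that break forts. For deterministic regressors on general non-robust digraphs, Theorem 1 and Lemmas 5 and 6 give sufficient conditions and an obstruction, but we have not obtained an exact criterion. That case and the effect of measurement noise remain open.

## References

[1] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, no. 7, pp. 3546–3550, 2017.

[2] R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi, and A. Bobtsov, "New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases," *IEEE Trans. Autom. Control*, vol. 66, no. 5, pp. 2265–2272, 2021.

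[3] A. S. Matveev, M. Almodarresi, R. Ortega, A. Pyrkin, and S. Xie, "Diffusion-based distributed parameter estimation through directed graphs with switching topology: Application of dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 67, no. 8, pp. 4256–4263, 2022.

[4] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, pp. 766–781, 2013.

[5] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *Proc. ACM PODC*, 2012, pp. 365–374.

[6] J. Yan, K. Li, and H. Ishii, "Resilient distributed parameter estimation in sensor networks," in *Proc. American Control Conference*, 2023; arXiv:2306.02017.

[7] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, vol. 108, 108487, 2019.

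[8] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Resilient distributed state estimation with mobile agents: Overcoming Byzantine adversaries, communication losses, and intermittent measurements," *Autonomous Robots*, vol. 43, 2019.

[9] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," *IEEE Trans. Autom. Control*, vol. 65, no. 4, pp. 1755–1762, 2020.

[10] H. Lee and D. Panagou, "Partial resilient leader-follower consensus in time-varying graphs," arXiv:2510.01144, 2025.

[11] J. Guo and J.-F. Zhang, "Distributed recursive binary identification under tampering and non-persistent excitation," arXiv:2606.28913, 2026.

[12] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

[13] "Adversary-resilient distributed estimation using intermittent and heterogeneous data with application to network tomography," HAL preprint hal-04584407.

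[14] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, pp. 251–257, 1963.
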